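\documentclass[pmlr]{jmlr}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\NFACON}{\textsc{NFA-Con}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Fld}{\mathbb{F}}

\title[Learning Unary NFAs from Examples]{Learning Unary NFAs from Positive and Negative Examples: \\The Exponent 4/3 Is Optimal under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given finite sets of positive and negative examples, a learner looks for a small nondeterministic finite automaton (NFA) that is consistent with them. Let $\opt$ be the least possible number of states. Over a binary alphabet, no polynomial-time algorithm stays within any polynomial in $\opt$ unless $\textsf{P}=\NP$. Over a unary alphabet, $O(\opt^2)$ states are known to be attainable. We determine the best exponent for unary alphabets, assuming the Exponential Time Hypothesis (ETH). We give a polynomial-time algorithm that returns a consistent NFA with $O(\opt^{4/3+\varepsilon})$ states for every $\varepsilon>0$, and we show that a polynomial-time guarantee of $O(\opt^{4/3-\varepsilon})$ would refute ETH. We also prove that $\opt$ is \NP-hard to approximate within a factor $\ell^{1/16-\varepsilon}$ even if the examples are all unary words of length at most $\ell$. The same hardness holds for the size of a smallest NFA equivalent to a given unary deterministic automaton with $\ell+1$ states.
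\end{abstract}
\begin{keywords}
Learning Automata, Unary Alphabets, Approximation, Additive Combinatorics
\end{keywords}

\section{Introduction}
\label{sec:intro}

An instance of the \emph{NFA-consistency problem} (\NFACON) consists of two disjoint finite sets of words $P,N$ and a number $k$. It asks whether some nondeterministic finite automaton (NFA) with at most $k$ states accepts every word of $P$ and no word of $N$. We write $\opt$ for the least such $k$. A learner that cannot reach $\opt$ is naturally judged by the exponent $\alpha$ for which it guarantees a consistent automaton with $O(\opt^{\alpha})$ states.

With two letters, no exponent can be guaranteed. The first hardness proofs, by \cite{Gold78} and \cite{Angluin78}, concern Mealy machines. \cite{Lingg22} pointed out that published adaptations to deterministic finite automata (DFAs) over a binary alphabet are flawed, and they gave a correct reduction. \cite{PW93} ruled out every polynomial in $\opt$, for DFAs and for NFAs, unless $\textsf{P}=\NP$. Further inapproximability results are due to \cite{CLN14} and, for prefix-closed samples, to \cite{DYS26}.

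This leaves the alphabet with one letter. Here a smallest consistent DFA is easy to find, since a unary DFA is a path followed by a cycle. For NFAs, \cite{GH07} showed that the problem remains intractable, and they gave a quadratic approximation. The exponent $2$ is also the price of the normal form of \cite{Chrobak86}, in which a path of quadratic length is followed by disjoint cycles. If the whole language is given by a unary DFA with $\ell$ states, then a smallest NFA can be approximated within a factor $O(\sqrt{\ell})$ \citep{GruH07}, and it cannot be computed in polynomial time unless $\NP\subseteq\textsf{DTIME}(n^{O(\log n)})$ \citep{JMR91}. To our knowledge, the literature has neither an exponent below $2$ for unary samples nor a lower bound that excludes any exponent above $1$.

We show that the exponent $4/3+\varepsilon$ is attainable for every $\varepsilon>0$, and that $4/3-\varepsilon$ is not, unless the Exponential Time Hypothesis (ETH) fails. Under the weaker assumption $\textsf{P}\neq\NP$, we show that a polynomial loss occurs even when no example up to a given length is missing, and even when the language is given by a DFA.

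The algorithm replaces the single cycles of Chrobak's normal form by groups of up to three cycles through a common state. This shortens the path from $k^2$ to about $k^{4/3}$ states, and the main work is to prove that few groups are needed. We use the support bound of \cite{ES06}, lexicographically least representations as in the theory of toric ideals \citep{Sturmfels96}, and the theorem of \cite{PZ24} on non-averaging sets. The ETH lower bound encodes a covering problem by primes, in the spirit of \cite{JMR91}. Its gap comes from extractors, following the use of dispersers by \cite{Umans99}, and from ideas in the list decoding of tensor codes \citep{GGR11,HRW17}. The reduction for complete samples uses convexity in the manner of \cite{Behrend46} and \cite{Bosznay89}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:main} states the main theorem and gives the algorithm. Section~\ref{sec:lower} proves the two lower bounds.

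\section{Preliminaries}
\label{sec:prelim}

We identify the unary word $a^x$ with the number $x\in\Nat=\{0,1,\dots\}$, so the language $L(A)$ of a unary NFA $A$ is a set of numbers. We allow $\epsilon$-transitions in our constructions, since they can be removed without adding states. We let $[k]=\{1,\dots,k\}$, and logarithms are binary. For $C\subseteq\Nat$, the set of all finite sums of elements of $C$, with repetitions allowed, is $\gen{C}$. In particular, $\gen{\emptyset}=\{0\}$.

\begin{definition}[Unary \NFACON]
\ \\
Input: Disjoint finite sets $P,N\subseteq\Nat$, written in unary, and an integer $k$.\\
Question: Is there an NFA $A$ with at most $k$ states, $P\subseteq L(A)$, and $L(A)\cap N=\emptyset$?
\end{definition}

The \emph{size} of the sample $(P,N)$ is $n=2+\sum_{x\in P\cup N}(x+1)$. A single path shows that $\opt\leq n$. We use the following standard facts.
\begin{itemize}
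\item If $\emptyset\neq C\subseteq[k]$, then $\gen{C}$ contains every multiple of $\gcd(C)$ that is at least $k^2$.
\item Consider a strongly connected graph with at most $k$ vertices and at least one cycle. Its \emph{period} is the greatest common divisor of its cycle lengths. Every multiple of the period that is at least $2k^2$ is the length of a closed walk at every vertex.
\item A number in $[k]$ has $k^{o(1)}$ divisors.
\item The greedy algorithm for weighted set cover on $u$ elements is within a factor $1+\ln u$ of the optimum \citep{Chvatal79}.
\end{itemize}

By \cite{IPZ01}, ETH is equivalent to the statement that satisfiability of 3CNF formulas with $r$ clauses cannot be decided in time $2^{o(r)}$. We also need four deeper results.

\begin{proposition}[\citealp{PZ24}]
\label{prop:pz}
If no element of $C\subseteq[s]$ is the average of a nonempty set of other elements of $C$, then $|C|\leq s^{1/4+o(1)}$.
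\end{proposition}

\begin{proposition}[\citealp{Dinur07,PY91}]
\label{prop:pcp}
There are constants $\gamma,d>0$ and a polynomial-time reduction that maps a 3CNF formula with $r$ clauses to a 3CNF formula $\phi$ with at most $r(\log r)^{O(1)}$ variables, each occurring in between $1$ and $d$ clauses. If the input is satisfiable, then so is $\phi$. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses of $\phi$.
\end{proposition}

\begin{proposition}[\citealp{GUV09}]
\label{prop:ext}
Let $G$ be a power of two with $G^2\leq 2^\beta$. There is a polynomial-time computable map $E$ that assigns to each $\pi\in\{0,1\}^\beta$ a set $E(\pi)\subseteq[G]$ of size $\beta^{O(1)}$, such that the sets of any $G^2$ distinct strings together contain at least $3G/4$ elements.
\end{proposition}

Here $E(\pi)$ is the set of outputs, over all seeds, of an extractor with error $1/4$ and seed length $O(\log\beta)$ that extracts half of the min-entropy.

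\begin{proposition}[\citealp{Zuckerman07}]
\label{prop:col}
For every $\varepsilon>0$, it is \NP-hard to approximate the chromatic number of graphs with $M$ vertices within a factor $M^{1-\varepsilon}$.
\end{proposition}

\section{Main Result}
\label{sec:main}

Our main result locates the best exponent for unary samples.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item[(i)] There is a polynomial-time algorithm that, given a unary sample, returns a consistent NFA with $O(\opt^{4/3+\varepsilon})$ states, for every fixed $\varepsilon>0$.
\item[(ii)] Unless ETH fails, there is no $\varepsilon>0$ for which a polynomial-time algorithm returns a consistent NFA with $O(\opt^{4/3-\varepsilon})$ states on every unary sample.
\end{enumerate}
\end{theorem}

We prove (i) here and (ii) in Section~\ref{sec:lower}. The algorithm tries every $k\in\{2,\dots,n\}$ as a bound on $\opt$. For a fixed $k$, let
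\[
\tau=5k^{4/3},\qquad B=\lceil k^{4/3}\log^2k\rceil,\qquad t=\lfloor \log n/\log k\rfloor .
\]
We write $X\lesssim Y$ if $X\leq k^{o(1)}Y$, where the factor depends on $k$ only. A \emph{scale} is a power of two $s\leq k$, and a number $c$ \emph{has scale} $s$ if $s\leq c<2s$. A positive example is \emph{short} if it is at most $2k^2$, and \emph{long} otherwise.

\subsection*{The Algorithm}

A \emph{hint} consists of a set $K\subseteq[k]$ and a set $R$ of pairs $(g,s)$, with $g\in[k]$ and $s$ a scale, such that $|K|+|R|\leq t$. There are at most $(2k^2)^t\leq n^3$ hints, and the algorithm tries all of them. Given the hint, a number $p\in[k]$ is \emph{free} if $p\leq k^{2/3}$ or $p\in K$.

The automaton starts as a \emph{backbone}. This is a path with states $0,\dots,B$, where $0$ is initial, together with one cycle of length $p$ for each free $p$. Each cycle is entered by an $\epsilon$-transition from state $B$. Let $U_z$ be the set of words that lead to the backbone state $z$. The sets $U_z$ are the singletons $\{b\}$ with $0\leq b\leq B$ and the progressions $B+i+\gen{p}$ with $p$ free and $0\leq i<p$.

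A \emph{unit} is a set $C\subseteq[k]$ with at most three elements, and its \emph{cost} is $1+\sum_{c\in C}c$. To \emph{buy} $C$, we add a new final state and, for each $c\in C$, a cycle of length $c$ through it on otherwise new states. We add an $\epsilon$-transition to this final state from every backbone state $z$ for which $U_z+\gen{C}$ is disjoint from $N$. The unit \emph{covers} the numbers in these sets $U_z+\gen{C}$. Buying a unit adds at most its cost in states, and it never causes a negative example to be accepted.

The algorithm buys units in four steps.
\begin{enumerate}
\item Buy $\emptyset$, and buy $\{c\}$ for each $c\in K$.
\item For each $(g,s)\in R$ and each residue $j$ modulo $g$, look for a unit $C$ with $\gcd(C)=g$ and $\max C<2s$, and for $b\in\{0,\dots,B\}$ with $b\equiv j \pmod g$, such that $b+\gen{C}$ is disjoint from $N$. If there is such a unit, buy one.
\item Cover the remaining short examples by the greedy algorithm for weighted set cover, with all units as the available sets.
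\item Cover the remaining long examples in the same way.
\end{enumerate}
A trial is discarded if some example cannot be covered. The output is the smallest automaton among the successful trials and the trivial path. It is consistent, and the running time is polynomial in $n$.

For the analysis, let $k_0$ be a sufficiently large constant. If $n<k_0$, the trivial path suffices. Otherwise we consider $k=\max(\opt,k_0)$. We fix a consistent NFA $A$ with at most $k$ states and no $\epsilon$-transitions, and we let $L=L(A)$. We will use the following observation, valid for $0\leq b\leq B$ and every unit $C$:
\begin{equation}
\label{eq:cover}
\text{$C$ covers $x$ if $x\in b+\gen{C}\subseteq L$, or if $x\in b+\gen{p}+\gen{C}\subseteq L$ for a free $p$.}
\end{equation}
Indeed, $b+\gen{p}$ is a union of sets $U_z$, and $L$ is disjoint from $N$.

\subsection*{Least Representations}

Fix a sequence $c_1,\dots,c_m$ of numbers in $[k]$, possibly with repetitions. The \emph{value} of a vector $v\in\Nat^m$ is $\sum_i v_ic_i$. We call $v$ \emph{least} if it is lexicographically smallest among the vectors of the same value. Position $i$ is \emph{large} in $v$ if $v_ic_i\geq\tau$. Let $\lambda=O(\log k)$ be the greatest integer with $2^\lambda\leq\lambda k+1$.

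\begin{lemma}
\label{lem:least}
\begin{enumerate}
\item[(a)] A vector in $\Nat^m$ that is coordinatewise below a least vector is least.
\item[(b)] A least vector has at most $\lambda$ nonzero positions and at most three large positions.
\item[(c)] Fix scales $s_1,s_2,s_3$. There are $O(s_1s_2s_3/\tau^2)$ triples of positions whose numbers have these scales and that are large together in some least vector.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v'\leq v$, and let $v''$ be lexicographically smaller than $v'$ with the same value. Then $v-v'+v''$ is smaller than $v$ with the same value. This proves (a). In particular, distinct vectors that lie below least vectors have distinct values.

Below a least vector with $\sigma$ nonzero positions, there are $2^\sigma$ zero-one vectors, with values in $[0,\sigma k]$. Hence $\sigma\leq\lambda$. Four large positions would give more than $(\tau/k)^4=625k^{4/3}$ vectors with values in $[0,4\tau]$, which is impossible. This proves (b).

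For each triple in (c), take the vectors with $1\leq v_i\leq\tau/c_i$ on the triple and zero elsewhere. There are $\Omega(\tau^3/(s_1s_2s_3))$ of them, and different triples give different vectors. All these vectors are least and have values in $[1,3\tau]$, so their total number is at most $3\tau$.
\end{proof}

The next lemma treats a generator whose heavy use cannot be avoided. It then needs only two partners.

\begin{lemma}
\label{lem:pivot}
For all $p\in[k]$ and $D\subseteq[k]$, there is a set $D_p\subseteq D$ with $|D_p|\leq2$ and the following property. Suppose that $y\in\gen{p}+\gen{D}$, and that $jp\geq\tau$ whenever $j\in\Nat$ and $y-jp\in\gen{D}$. Then $y\in y_0+\gen{\{p\}\cup D_p}$ for some $y_0\in\gen{D}$ with $y_0\leq\lambda\tau$.
\end{lemma}
\begin{proof}
We may assume that some such $y$ exists. Then $\gen{D}$ contains no positive multiple of $p$ that is at most $\tau$, since this multiple could be used to decrease the smallest possible $j$.

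Take three elements of $D$. They have more than $p$ linear combinations with coefficients in $\{0,\dots,\lfloor p^{1/3}\rfloor\}$, and two of these agree modulo $p$. Their difference is a nontrivial relation modulo $p$ with coefficients of absolute value at most $k^{1/3}$. Both signs occur among the coefficients, because otherwise $\gen{D}$ would contain a positive multiple of $p$ that is at most $3k^{4/3}$. One sign occurs exactly once, so we can name the elements $c,c',c''$ such that
\begin{equation}
\label{eq:exchange}
\alpha c\equiv\alpha'c'+\alpha''c'' \pmod p,\qquad 1\leq\alpha\leq k^{1/3},\quad 0\leq\alpha',\alpha''\leq k^{1/3}.
\end{equation}
Delete $c$, and repeat until at most two elements remain. These form $D_p$, which does not depend on $y$.

List the deleted elements in order of deletion, then $D_p$, and then $p$. Consider the least vector of value $y$. If a deleted element $c$ were large in it, we could replace $\alpha$ copies of $c$ according to (\ref{eq:exchange}), and restore the value by changing the number of copies of $p$. This is possible, since $p$ contributes at least $\tau$ and has to give up at most $2k^{4/3}$. The resulting vector would be lexicographically smaller. So no deleted element is large. By Lemma~\ref{lem:least}(b), the deleted elements contribute at most $\lambda\tau$ in total.
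\end{proof}

To apply these lemmas to $A$, we need sets of cycle lengths that can be combined freely. Cycles through a common state provide them.

\begin{lemma}
\label{lem:hubs}
There is a family of nonempty subsets of $[k]$, called \emph{hubs}, with the following properties. All elements of a hub have the same scale, and the number of hubs of scale $s$ is $\lesssim k/s$. For every $x\in L$, there are hubs $H_1,\dots,H_m$ and a number $b\leq(2\lambda+1)k$ with
\begin{equation}
\label{eq:hubs}
x\in b+\gen{H_1\cup\dots\cup H_m}\subseteq L.
\end{equation}
\end{lemma}
\begin{proof}
Whenever a state $q$ of $A$ lies on a simple cycle of length $c$, fix one such cycle. For a scale $s$, there are at most $k^2$ fixed cycles whose length has scale $s$, and each has at least $s$ states. A random choice shows that some set of $O((k/s)\log k)$ states meets them all. Each state $z$ in this set defines a hub, namely the set of lengths of scale $s$ of simple cycles through $z$. Empty sets are dropped.

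A \emph{scheme} for $x$ is an accepting path of some length $b'$, together with simple cycles attached at positions of the path, such that $x-b'$ is a nonnegative integer combination of their lengths. An accepting path for $x$ is a scheme. Choose a scheme with $b'$ minimal. By Lemma~\ref{lem:least}(b), we may assume that it has at most $\lambda$ cycles, each with a positive coefficient. Their positions cut the path into at most $\lambda+1$ pieces. No piece repeats a state, for otherwise we could cut a simple cycle out of it and attach this cycle at the cut, decreasing $b'$. Hence $b'\leq(\lambda+1)k$.

Replace each attached cycle by the fixed cycle of the same length at the same state, and insert one traversal of it into the path. The new path has length $b\leq(2\lambda+1)k$. For each attached length $c$, it visits a state whose hub contains $c$. These hubs satisfy (\ref{eq:hubs}).
\end{proof}

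\subsection*{Short Examples}

\begin{lemma}
\label{lem:short}
For every hint, $L$ is covered by a family of units of total cost $\lesssim k^{4/3}$.
\end{lemma}
\begin{proof}
From each hub, repeatedly delete an element $c$ for which some positive multiple $\alpha c\leq\tau$ is a sum of other remaining elements, with repetitions allowed. What is left is the \emph{core} of the hub. We order the hub by listing the deleted elements in order of deletion, followed by the core.

We first bound the size of a core of scale $s$. By Proposition~\ref{prop:pz}, there is a number $J=s^{1/4+o(1)}$ such that among any $J$ elements of the hub, one is the average of $\alpha<J$ others. Since $Jk\leq\tau$ for large $k$, the core has fewer than $J$ elements. If $s\leq k^{8/9}$, then it has at most two. To see this, take three elements and let $\rho=\lfloor\sqrt{6s}\rfloor$. Their $(\rho+1)^3$ combinations with coefficients in $\{0,\dots,\rho\}$ have values in $[0,6s\rho]$, so two values coincide. The resulting relation has coefficients of both signs. It therefore writes a multiple of one element as a sum of the others, and this multiple is at most $2s\sqrt{6s}\leq\tau$.

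Summing over the scales gives three estimates:
\begin{gather}
\text{the scales of all hubs sum to $\lesssim k$;}\label{eq:scales}\\
\text{the elements of all cores sum to $\lesssim k^{5/4}$;}\label{eq:cores}\\
\text{the number of core elements greater than $k^{2/3}$ is $\lesssim k^{1/3}$.}\label{eq:pivots}
\end{gather}
Here elements of different hubs are counted separately. For (\ref{eq:pivots}), a scale with $k^{2/3}/2<s\leq k^{8/9}$ contributes $\lesssim k/s\lesssim k^{1/3}$, and a scale $s>k^{8/9}$ contributes $\lesssim k/s^{3/4}\leq k^{1/3}$.

Fix an order of all hubs by nondecreasing scale. Given $x\in L$, take $b$ and the hubs from (\ref{eq:hubs}), concatenate these hubs in the fixed order, and consider the least vector of value $x-b$. Move the contributions of all positions that are not large into $b$. This increases $b$ by at most $\lambda\tau$ and preserves (\ref{eq:hubs}). The remaining vector $v$ is least and has at most three nonzero positions. Each of them lies in the core of its hub, since a large deleted element could be exchanged for later elements. We may increase $b$ by another $\lambda\tau$ and still have $b=O(k^{4/3}\log k)\leq B$, so (\ref{eq:cover}) applies in all of the following cases.

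\emph{At most one position.} Then $x$ is covered by $\emptyset$ or by $\{q\}$ for a core element $q$. By (\ref{eq:cores}), all these units together cost $\lesssim k^{5/4}$.

\emph{Two positions.} Let their numbers be $p$ and $q$, in this order. If $p\leq k^{2/3}$, then $p$ is free and $\{q\}$ covers $x$. Otherwise, let $H$ be the hub of $q$, and let $D$ consist of the elements of $H$ that come after the position of $p$. Let $y$ be the value of $v$. Since $v$ is least, no representation of $y$ by $p$ and $D$ uses fewer copies of $p$ than $v$ does. Thus Lemma~\ref{lem:pivot} applies, and after moving $y_0$ into $b$ we see that $\{p\}\cup D_p$ covers $x$. This unit is determined by the position of $p$ and the hub $H$. If $H$ has scale $s$, then its cost is $O(s)$, because the hubs are sorted by scale. By (\ref{eq:scales}) and (\ref{eq:pivots}), all these units together cost $\lesssim k^{1/3}\cdot k$.

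\emph{Three positions.} Their numbers form a unit that covers $x$. The vector $v$ remains least when the sequence is restricted to the at most three hubs that contain these positions. For scales $s_1,s_2,s_3$, there are $\lesssim k^3/(s_1s_2s_3)$ choices of these hubs. By Lemma~\ref{lem:least}(c), each choice yields $O(s_1s_2s_3/\tau^2)$ units. In total there are $\lesssim k^3/\tau^2\leq k^{1/3}$ such units, each of cost $O(k)$.
\end{proof}

There are at most $2k^2+1$ short examples. So the greedy algorithm loses a factor $O(\log k)$, and Step~3 costs $\lesssim k^{4/3}$.

\subsection*{Long Examples}

In Step~4 the greedy algorithm may lose a factor $\log n$, which can be much larger than $k$. The hints compensate for this, since their permitted size also grows with $\log n$.

\begin{lemma}
\label{lem:long}
For every real $\Lambda\geq1$, there are sets $K,R$ with $|K|+|R|\lesssim\Lambda$, both empty if $\Lambda=1$, such that the following holds when they are used as the hint. The backbone and Steps~1 and~2 take $\lesssim k^{4/3}$ states. The long examples that these steps leave uncovered are covered by a family of units of total cost $\lesssim k^{4/3}/\Lambda$.
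\end{lemma}
\begin{proof}
From each hub, select $O(\log k)$ elements that have the same greatest common divisor as the hub. Let $\Gamma$ be the set of all selected numbers, and let $\Gamma_s$ be the set of those of scale $s$. Then $|\Gamma_s|\lesssim k/s$. Consequently, the elements of $\Gamma$ sum to $\lesssim k$, and for every $y\geq1$ the number of elements greater than $y$ is $\lesssim k/y$. Define
\begin{align*}
K&=\{c\in\Gamma\mid c>k/\Lambda\},\\
R&=\{(g,s)\mid g\leq k^{1/3},\ \text{$g$ divides more than $|\Gamma_s|/\Lambda$ elements of $\Gamma_s$}\}.
\end{align*}
Both sets are empty if $\Lambda=1$, and $|K|\lesssim\Lambda$. By the divisor bound, the number of pairs in $R$ with a given scale $s$ is $\lesssim\min(\Lambda,k/s)$. Step~2 spends $O(gs)\leq O(k^{1/3}s)$ states on such a pair. So it costs $\lesssim k^{4/3}$, as do the backbone and Step~1.

Let $x$ be a long example. Take $b$ and the hubs from (\ref{eq:hubs}), and let $C$ consist of the numbers selected from these hubs. Since $x>b$, the set $C$ is nonempty. We have
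\begin{equation}
\label{eq:class}
b+\gen{C}\subseteq L\qquad\text{and}\qquad x\equiv b \pmod{\gcd(C)}.
\end{equation}
If $|C|\geq2$, let $i_c=\gcd(C\setminus\{c\})/\gcd(C)$ for $c\in C$. As long as $|C|\geq2$ and some $c\in C$ satisfies $i_cc\leq\tau$, delete $c$ and add $jc$ to $b$, where $0\leq j<i_c$ is chosen to preserve (\ref{eq:class}). The number $b$ changes only if the greatest common divisor at least doubles. So at the end $b=O(\tau\log k)\leq B$. As $x-b\geq k^2$, we get $x\in b+\gen{C}$.

Let $g=\gcd(C)$ for the final set $C$. If $|C|\geq2$, then $i_cc>\tau$, and hence $i_c>k^{1/3}$, for all $c\in C$. The numbers $i_c$ are pairwise coprime, so each $c\in C$ is divisible by $g\prod_{c'\neq c}i_{c'}$. It follows that $|C|\leq3$, and $C$ is a unit that covers $x$. Write its elements as $c_1<c_2<\cdots$. Then
\begin{align}
|C|=2&\ \Longrightarrow\ c_1c_2>g\tau,\label{eq:pair}\\
|C|=3&\ \Longrightarrow\ g\leq k^{1/3}\ \text{ and }\ c_1c_2>k^{5/3}.\label{eq:triple}
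\end{align}
For (\ref{eq:pair}), note that $i_{c_1}=c_2/g$. For (\ref{eq:triple}), the inequality $c_1\geq g\,i_{c_2}i_{c_3}$ gives both $g\leq k^{1/3}$ and $c_1c_2c_3>\tau^2$. Let $s$ be the scale of $\max C$. We use the first of the following cases that applies.

\emph{Case 1: $|C|=1$, or $|C|=2$ and one element is free.} By (\ref{eq:cover}) and (\ref{eq:pair}), $x$ is covered by $\emptyset$ or by $\{q\}$ for some $q\in\Gamma$ with $q>k^{2/3}$. This unit was bought in Step~1, unless $k^{2/3}<q\leq k/\Lambda$. Such a $q$ exists only if $\Lambda<k^{1/3}$, and then all these units together cost $\lesssim k\leq k^{4/3}/\Lambda$.

\emph{Case 2: $g>k^{1/3}$.} By (\ref{eq:triple}) we have $|C|=2$, and $c_2\leq k/\Lambda$ since $c_2$ is not free. So (\ref{eq:pair}) gives $c_1>k^{2/3}\Lambda$. There are $\lesssim k^{1/3}/\Lambda$ choices for $c_1$. For each of them, the units for all choices of $c_2$ cost $\lesssim k$ together.

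\emph{Case 3: $(g,s)\in R$.} Then $C$ and $b$ show that the search in Step~2 succeeds for the residue of $x$ modulo $g$. Let it find $C'$ and $b'$. The number $x-b'\geq k^2$ is divisible by $g=\gcd(C')$, so $x$ is already covered.

\emph{Case 4: $g\leq k^{1/3}$ and $(g,s)\notin R$.} There are $\lesssim k^{1/3}$ choices for $C\setminus\{\max C\}$. For $|C|=2$, this holds because $c_1>k^{2/3}$. For $|C|=3$, it follows from (\ref{eq:triple}), since two scales $s_1,s_2$ allow $\lesssim k^2/(s_1s_2)$ pairs. Given this choice, there are $k^{o(1)}$ possibilities for $(g,s)$, because $g$ divides $c_1$. Then there are at most $|\Gamma_s|/\Lambda\lesssim k/(s\Lambda)$ choices for $\max C$, and each gives a unit of cost $O(s)$. The total cost is $\lesssim k^{4/3}/\Lambda$.
\end{proof}

Let $\psi=k^{o(1)}$ be the factor hidden in the bound $|K|+|R|\lesssim\Lambda$, and put $\Lambda=\max(1,t/\psi)$. Then $|K|+|R|\leq t$, so the algorithm tries this hint. Moreover, $\log n\leq(t+1)\log k\lesssim\Lambda$. In this trial, Step~4 costs $\lesssim(k^{4/3}/\Lambda)\log n\lesssim k^{4/3}$. The whole automaton therefore has $k^{4/3+o(1)}$ states, which proves Theorem~\ref{thm:main}(i). $\square$

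\section{Lower Bounds Regarding \NFACON\ with $|\Sigma|=1$}
\label{sec:lower}

We give two reductions. The first matches the algorithm under ETH. The second gives a smaller gap, but it needs only $\textsf{P}\neq\NP$ and it produces complete samples. Notation is local to each of them.

\subsection*{The Exponent $4/3$ Is Optimal under ETH}

A \emph{hitting set} for a family of subsets of $[M]$ is a set that meets every member. We first translate hitting sets into unary samples. The translation is exponential in the size of the members, so these will have to be small.

\begin{lemma}
\label{lem:primes}
Let $\mathcal X$ be a family of nonempty subsets of $[M]$, each of size at most $w$, and let $\eta$ be the size of a smallest hitting set. In time $M^{O(w)}$, we can compute a number $Z=O(M\log M)$ and a unary sample with $Z\eta\leq\opt\leq2Z\eta+1$.
\end{lemma}
\begin{proof}
Choose $Z>M$ and distinct primes $q_1,\dots,q_M\in[Z,2Z]$. The positive examples are the numbers $x_X=\prod_{i\in X}q_i^2$ for $X\in\mathcal X$. The negative examples are all numbers up to $(2Z)^{2w}+3Z^6$ that are divisible by no $q_i$. Given a hitting set, an initial state together with one cycle of length $q_i$ for each of its elements $i$ forms a consistent NFA. This proves the upper bound.

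Conversely, consider a consistent NFA with $k$ states. Since $\eta<Z$, we may assume that $k\leq Z^2$. For $X\in\mathcal X$ we have $x_X\geq k$, so an accepting path for $x_X$ visits a strongly connected component with a cycle. Let $g$ be its period. The $M+1$ numbers $x_X+jg$ with $2Z^4\leq j\leq2Z^4+M$ are all accepted.

Suppose that no $q_i$ with $i\in X$ divides $g$. A prime $q_i$ that divides $g$ then divides none of these numbers, and any other $q_i$ divides at most one. So one of them is a negative example, a contradiction. Hence the indices $i$ for which $q_i$ divides the period of some component form a hitting set. The distinct prime divisors of a period sum to at most the size of its component, and therefore $Z\eta\leq k$.
\end{proof}

We will produce, from a formula with $r$ clauses, a family with $M\approx r^2$ for which $\eta$ is about $r$ or about $r^2$, depending on satisfiability. Then $\opt$ is about $r^3$ or about $r^4$. The difficulty is to keep the members smaller than $r$, so that the sample has size $2^{o(r)}$.

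Fix $0<\delta<1/6$ and a large constant $m=m(\delta)$. Let $\phi$ be the formula from Proposition~\ref{prop:pcp}, and let $r'$ be its number of variables. By taking disjoint copies, we may assume that $r'\geq r$. Let $h=\lceil (r')^{1/m}\rceil$, and let $\Fld$ be a prime field of size $Q\in[2h,4h]$. We identify the variables with distinct points of $\{0,\dots,h-1\}^m\subseteq\Fld^m$.

A \emph{line} is an axis-parallel line in $\Fld^m$. There are $W=mQ^{m-1}$ lines, and $W\leq r$ for large $r$. A \emph{label} of a line is a polynomial of degree less than $h$ in the coordinate that varies along the line. A labeling of a set $T$ of lines is \emph{valid} if the labels agree wherever two lines of $T$ meet, and every clause whose variables all lie on lines of $T$ is satisfied. Here a nonzero value means \texttt{true}. A satisfying assignment extends to a polynomial on $\Fld^m$ of degree less than $h$ in each variable, and so it gives a valid labeling of all lines.

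\begin{lemma}
\label{lem:lists}
Let $r$ be large, and suppose that $\phi$ is unsatisfiable. Suppose that all lines, except for a fraction of at most $r^{-\delta}$, are given lists of at most $r^2$ labels. Then there is a set $T$ of at most $(\log r)^{2m+2}$ lines, all with lists, that has no valid labeling from these lists.
\end{lemma}
\begin{proof}
Let $\sigma=\lceil6\log r\rceil$. Choose $S_1,\dots,S_m\subseteq\Fld$ independently, each by drawing $\sigma$ uniform elements. Two distinct labels agree on less than half of $\Fld$. So with probability at least $1-mWr^42^{-\sigma}=1-o(1)$, the labels in each list have pairwise distinct restrictions to each $S_j$.

For a variable $z$, let $T(z)$ consist of the lines
\[
(z_1,\dots,z_{j-1},\ast,s_{j+1},\dots,s_m)\qquad\text{with $j\in[m]$ and $s_i\in S_i$ for $i>j$.}
\]
We call $j$ the \emph{level} of the line, and we call $z$ \emph{good} if all lines in $T(z)$ have lists. Let $z$ be a uniformly random variable. Fix $j$, and fix which of the $\sigma$ draws is used in each coordinate $i>j$. The resulting line equals any given line with probability at most $(h^{m-j+1}/r')\,Q^{j-m}=O(1/W)$. Hence the expected fraction of variables that are not good is $O(\sigma^mr^{-\delta})=o(1)$. We fix $S_1,\dots,S_m$ such that this fraction is $o(1)$ and the restrictions are distinct. A clause is \emph{good} if its variables are. Since variables have bounded occurrence, all but an $o(1)$ fraction of the clauses are good.

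Consider a function $u\colon S_1\times\dots\times S_m\to\Fld$ and a good variable $z$. At most one labeling of $T(z)$ from the lists agrees with $u$ and is consistent where lines meet. Indeed, $u$ prescribes the values on $S_1$ of each label of level $1$, and this determines the label. In the same way, the labels of level $j-1$ prescribe the values on $S_j$ of each label of level $j$. The line of level $m$ contains $z$, so $u$ determines at most one truth value for $z$. Let $\beta_u$ be an assignment that has these truth values wherever they are defined.

For every $u$, the good clauses violated by $\beta_u$ make up at least a $\gamma/2$ fraction of all clauses. There are at most $Q^{\sigma^m}$ functions $u$. By random sampling, some set of $O(\sigma^m\log Q)$ good clauses contains a violated clause for every $\beta_u$. Let $T$ be the union of the sets $T(z)$ over the variables of these clauses. Then $|T|=O(\sigma^{2m}\log Q)\leq(\log r)^{2m+2}$. A valid labeling of $T$ from the lists would define a function $u$ through its lines of level $1$. It would agree with $\beta_u$ on all variables of the chosen clauses, and so it would violate one of them.
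\end{proof}

We now define the hitting set instance. Let $G=2^{\lfloor(1-2\delta)\log r\rfloor}$. A label is a string of $\beta=h\lceil\log Q\rceil$ bits, and we apply Proposition~\ref{prop:ext} to these strings. We choose $m$ so large that $\beta$ and the sizes of all sets $E(\pi)$ are at most $r^{\delta/2}$.

The elements are the pairs $(e,i)$ of a line $e$ and a number $i\in[G]$, so $M=WG\leq r^2$. The \emph{code} of a labeling $(\pi_e)_{e\in T}$ is $\{(e,i)\mid e\in T,\ i\in E(\pi_e)\}$. For every set $T$ of at most $(\log r)^{2m+2}$ lines, we put into $\mathcal X$ all subsets of $T\times[G]$ that meet the code of every valid labeling of $T$. For large $r$, the members of $\mathcal X$ have size at most $w=r^{1-\delta}$, and exhaustive search constructs $\mathcal X$ in time $2^{O(r^{1-\delta})}$. Put $\kappa=Wr^{\delta/2}$.

If $\phi$ is satisfiable, then the code of a valid labeling of all lines is a hitting set. Hence $\eta\leq\kappa$.

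Now let $\phi$ be unsatisfiable, and let $Y$ be any set of at most $WGr^{-\delta}/2$ elements. Let $Y_e=\{i\mid(e,i)\in Y\}$. We have $|Y_e|<G/2$ for all lines except a fraction of at most $r^{-\delta}$. Give each such line the list of all labels $\pi$ with $E(\pi)\subseteq Y_e$. By Proposition~\ref{prop:ext}, this list has fewer than $G^2\leq r^2$ entries. Let $T$ be the set from Lemma~\ref{lem:lists}. No valid labeling of $T$ has its code inside $Y$, so $(T\times[G])\setminus Y$ belongs to $\mathcal X$. Thus $Y$ is not a hitting set, and every hitting set has more than $WGr^{-\delta}/2\geq\kappa r^{1-4\delta}$ elements.

If $\emptyset\in\mathcal X$, then we know that $\phi$ is unsatisfiable. Otherwise we apply Lemma~\ref{lem:primes}, which takes time $2^{o(r)}$. Let $k=3Z\kappa$, so that $k\leq r^{3+\delta}$ for large $r$. Then
\[
\opt\leq k\ \text{ if $\phi$ is satisfiable,}\qquad \opt\geq k\,r^{1-4\delta}/3\ \text{ otherwise.}
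\]
Suppose that a polynomial-time algorithm guarantees $O(\opt^{4/3-\varepsilon})$ states, where we may assume that $\varepsilon<1/3$. Take $\delta=\varepsilon/2$. If $\phi$ is satisfiable, the algorithm returns an NFA with $O(k\,r^{1+\delta/3-3\varepsilon})=o(k\,r^{1-4\delta})$ states. So the size of its output decides satisfiability in time $2^{o(r)}$. This proves Theorem~\ref{thm:main}(ii). $\square$

\subsection*{Complete Samples}

In the samples above, $\opt$ is only polylogarithmic in the sample size, and many words have no label. Neither feature is needed for a polynomial loss.

\begin{theorem}
\label{thm:complete}
For every $\varepsilon>0$, the following quantities are \NP-hard to approximate within a factor $\ell^{1/16-\varepsilon}$:
\begin{enumerate}
\item[(i)] the value $\opt$ of a unary sample with $P\cup N=\{0,\dots,\ell\}$;
\item[(ii)] the number of states of a smallest NFA equivalent to a given unary DFA with $\ell+1$ states, even if its language is cofinite.
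\end{enumerate}
\end{theorem}

We reduce from graph coloring. Consider a graph with vertices $0,\dots,M-1$, where $M\geq2$, and chromatic number $\chi$. For each vertex $v$, let
\[
d_v=v+2M^2v^2+4M^5v^3+8M^9v^4 .
\]
The \emph{weight} of a multiset of vertices is the sum of its numbers $d_v$. We claim:
\begin{itemize}
\item[$(\ast)$] If two multisets have the same weight and the same size, this size is at most $2M$, and one of them uses at most two distinct vertices, then they are equal.
\end{itemize}
Indeed, for such multisets $\sum v^j<2M^{j+1}$, so the weight determines the sums $\sum v^j$ for $j=1,\dots,4$. If the first multiset uses only $u$ and $u'$, then $\sum(v-u)^2(v-u')^2$ vanishes for both. So the second also uses only $u$ and $u'$, and $\sum v$ determines the multiplicities.

Let $D=15M^{13}$, which exceeds all $d_v$, and put
\[
\Delta=11MD,\qquad p=30M\Delta,\qquad g_v=p+d_v,\qquad x_v=Mg_v,\qquad \ell=16Mp=\Theta(M^{16}).
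\]
A number is \emph{forbidden} if it equals $x_v+ig_u$ for adjacent vertices $u,v$ and some $i\in[M]$. Let $Y$ be the set of all numbers that are not forbidden and are sums of at most $5M$ terms $g_v$ involving at least two distinct vertices. We define
\begin{align*}
L_1&=\textstyle\bigcup_v\gen{g_v},\\
L_2&=\{x\in\Nat\mid x\equiv y \!\!\pmod{p-\Delta}\text{ for some }y\in Y\},\\
L_3&=10M\Delta+\gen{\{p-2\Delta,\dots,p+D\}},
\end{align*}
and $L=L_1\cup L_2\cup L_3$. The set $L_3$ consists of the numbers $\rho p+z$ with $\rho\in\Nat$ and $10M\Delta-2\Delta\rho\leq z\leq10M\Delta+D\rho$. Consecutive ones among these intervals overlap for $\rho\geq15M$, so $L$ contains all numbers from $\ell$ on. Hence $L$ has a DFA with $\ell+1$ states, which can be computed in polynomial time. For (i), we label $\{0,\dots,\ell\}$ according to $L$.

We start with the structure of $L$ up to $2M(p+D)$. Since $(2M+1)(p-2\Delta)>2M(p+D)$, every element of $L$ in this range can be written as $\rho p+z$ with $0\leq\rho\leq2M$, where, depending on the part that contains it,
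\begin{itemize}
\item[$L_1$:] $z=\rho d_v$ for a vertex $v$;
\item[$L_2$:] $z=z'+j\Delta$, where $z'\leq5MD$ is the weight of a multiset of size $\rho+j\leq5M$ that defines an element of $Y$;
\item[$L_3$:] $6M\Delta\leq z\leq11M\Delta$.
\end{itemize}
In all cases $-2M\Delta\leq z\leq11M\Delta$. As $p=30M\Delta$, the equations below therefore hold separately for the coefficients $\rho$ and for the offsets $z$.

First, \emph{no forbidden number lies in $L$}. A forbidden number has offset $Md_v+id_u\in[0,2MD]$, so it is not in $L_3$. It is not in $L_1$ by $(\ast)$. If it were in $L_2$, then $\Delta>5MD$ would force $j=0$, and the number would belong to $Y$.

Second, \emph{if $c>0$ and both $x_v-c$ and $x_v+c$ lie in $L$, then $c=ig_v$ for some $i\in[M]$}. For these two numbers, the coefficients $\rho$ sum to $2M$ and the offsets sum to $2Md_v\leq2MD$. This excludes $L_3$. Treating $L_1$ as the case $j=0$, we see from $\Delta>10MD$ that the two values of $j$ sum to zero. So the two multisets together have size $2M$ and weight $2Md_v$. By $(\ast)$ they use only $v$. Thus neither defines an element of $Y$, and both numbers are multiples of $g_v$.

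We now show that $L$ has an NFA with $O(\chi p)$ states. Let $I$ be an independent set, and consider a sum of $\rho$ terms $g_v$ with $v\in I$. If $\rho\geq5M$, it lies in $L_3$. If $\rho<5M$, it is not forbidden, by $(\ast)$ and the independence of $I$, so it lies in $L_1$ or in $Y\subseteq L_2$. Consequently, for the classes $I_1,\dots,I_\chi$ of an optimal coloring,
\[
L=L_2\cup L_3\cup\bigcup_{j=1}^{\chi}\gen{\{g_v\mid v\in I_j\}}.
\]
Each of these $\chi+2$ sets is accepted by a path with $O(p)$ states and suitable backward transitions.

For the converse, consider an NFA with $k$ states that agrees with $L$ on $\{0,\dots,\ell\}$. We show that $k\geq\chi p/(1+\ln M)$, and we may assume that $k\leq Mp$. An accepting path for $x_v$ then contains a simple cycle $Z_v$ as a contiguous part. Omitting or doubling this cycle shows that $x_v-|Z_v|$ and $x_v+|Z_v|$ are accepted. Hence $|Z_v|=i_vg_v\geq p$ for some $i_v\in[M]$.

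If $Z_u$ and $Z_v$ share a state, then $x_v+i_ug_u$ is accepted, so $u$ and $v$ are not adjacent. Thus every state $q$ defines an independent set $\{v\mid q\in Z_v\}$, and every vertex lies in at least $p$ of these $k$ sets. Giving each set the weight $1/p$ yields a fractional coloring of value $k/p$. By the greedy bound of \cite{Lovasz75}, $\chi\leq(1+\ln M)k/p$.

Both quantities in the theorem therefore lie between $\chi p/(1+\ln M)$ and $O(\chi p)$. Since $\ell=\Theta(M^{16})$, the theorem follows from Proposition~\ref{prop:col}. $\square$

\subsection*{Remaining Issues}

Theorem~\ref{thm:main} is tight, under ETH, when quality is measured in terms of $\opt$. In terms of the maximum word length $\ell$, our algorithm achieves the ratio $\min(\opt^{1/3+o(1)},(\ell+1)/\opt)\leq\ell^{1/4+o(1)}$, while Theorem~\ref{thm:complete} excludes $\ell^{1/16-\varepsilon}$. We do not know the best exponent for this measure. Also, the algorithm fits finite samples, and we do not claim its guarantee for an NFA that must be equivalent to a given DFA on all words.

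\begin{thebibliography}{99}

\bibitem[Angluin(1978)]{Angluin78}
D.~Angluin. On the complexity of minimum inference of regular sets. \emph{Information and Control}, 39(3):337--350, 1978.

\bibitem[Behrend(1946)]{Behrend46}
F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences}, 32(12):331--332, 1946.

\bibitem[Bosznay(1989)]{Bosznay89}
\'A.~P. Bosznay. On the lower estimation of non-averaging sets. \emph{Acta Mathematica Hungarica}, 53:155--157, 1989.

\bibitem[Chalermsook et~al.(2014)]{CLN14}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In \emph{FOCS}, pages 444--453, 2014.

\bibitem[Chrobak(1986)]{Chrobak86}
M.~Chrobak. Finite automata and unary languages. \emph{Theoretical Computer Science}, 47:149--158, 1986.

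\bibitem[Chv\'atal(1979)]{Chvatal79}
V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem[Dinur(2007)]{Dinur07}
I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.

\bibitem[Dumitru et~al.(2026)]{DYS26}
R.~C. Dumitru, R.~Yoshinaka, and A.~Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.

\bibitem[Eisenbrand and Shmonin(2006)]{ES06}
F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters}, 34(5):564--568, 2006.

\bibitem[Gold(1978)]{Gold78}
E.~M. Gold. Complexity of automaton identification from given data. \emph{Information and Control}, 37(3):302--320, 1978.

\bibitem[Gopalan et~al.(2011)]{GGR11}
P.~Gopalan, V.~Guruswami, and P.~Raghavendra. List decoding tensor products and interleaved codes. \emph{SIAM Journal on Computing}, 40(5):1432--1462, 2011.

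\bibitem[Gramlich and Herrmann(2007)]{GH07}
G.~Gramlich and R.~Herrmann. Learning unary automata. \emph{Journal of Automata, Languages and Combinatorics}, 12(1--2):147--165, 2007.

\bibitem[Gruber and Holzer(2007)]{GruH07}
H.~Gruber and M.~Holzer. Computational complexity of NFA minimization for finite and unary languages. In \emph{LATA}, pages 261--272, 2007.

\bibitem[Guruswami et~al.(2009)]{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4), 2009.

\bibitem[Hemenway et~al.(2017)]{HRW17}
B.~Hemenway, N.~Ron-Zewi, and M.~Wootters. Local list recovery of high-rate tensor codes and applications. In \emph{FOCS}, 2017.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

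\bibitem[Jiang et~al.(1991)]{JMR91}
T.~Jiang, E.~McDowell, and B.~Ravikumar. The structure and complexity of minimal NFA's over a unary alphabet. \emph{International Journal of Foundations of Computer Science}, 2(2):163--182, 1991.

\bibitem[Lingg et~al.(2022)]{Lingg22}
J.~Lingg, M.~de~Oliveira~Oliveira, and P.~Wolf. Learning from positive and negative examples: New proof for binary alphabets. In \emph{LearnAut}, 2022. Journal version in \emph{Information Processing Letters}, 183:106427, 2024.

\bibitem[Lov\'asz(1975)]{Lovasz75}
L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem[Papadimitriou and Yannakakis(1991)]{PY91}
C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43(3):425--440, 1991.

\bibitem[Pham and Zakharov(2024)]{PZ24}
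H.~T. Pham and D.~Zakharov. Sharp bound for the Erd\H{o}s--Straus non-averaging set problem. arXiv:2410.14624, 2024.

\bibitem[Pitt and Warmuth(1993)]{PW93}
L.~Pitt and M.~K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. \emph{Journal of the ACM}, 40(1):95--142, 1993.

\bibitem[Sturmfels(1996)]{Sturmfels96}
B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem[Umans(1999)]{Umans99}
C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, pages 465--474, 1999.

\bibitem[Zuckerman(2007)]{Zuckerman07}
D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3(1):103--128, 2007.

\end{thebibliography}

\end{document}
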